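\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand\E{\mathbb E}
\newcommand\ZZ{\mathbb Z}
\newcommand\RR{\mathbb R}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cY{\mathcal Y}

\title{\Large\bf Polarization for large $q$-ary alphabets:\\ lattice channels and half-integer steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Ar\i kan's kernel with addition modulo $q=2^r$, the capacities of the virtual channels converge to the levels $0,1,\dots,r$. We study which level is reached, and how, with errors that do not depend on $r$. For Gaussian channels on a $d$-dimensional lattice, an explicit rule driven by a simple random walk predicts the level of a virtual channel with mean error at most $d(16+\log_2 d)$ bits. For an arbitrary channel whose first polarization step changes the capacity by $D$ bits, some rule of this kind has mean error $O((1+D)^7)$. Consequently, for every channel, with probability $1-\varepsilon$ and after at most $\varepsilon r^2$ steps, the capacity stays within $O(\varepsilon^{-8})$ bits of a random walk whose step sizes are nonincreasing multiples of $1/2$. These results hold over every finite abelian group. We also show that for $2^r$-PSK in Gaussian noise the intermediate levels have total proportion at most $(\log_2 r+14)/r$, at every signal-to-noise ratio.
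\end{abstract}

\section{Introduction}

Ar\i kan's transform \cite{ari} turns two copies of a channel $W$ into a worse channel $W^-$ and a better channel $W^+$ by means of the kernel $(u_1,u_2)\mapsto(u_1+u_2,u_2)$. For binary input, iterating it makes almost all of the resulting virtual channels nearly perfect or nearly useless. The same holds for alphabets of prime size \cite{sta}.

For addition modulo $q=2^r$, Park and Barg \cite{pb} proved that there are $r+1$ possible limits. At level $k$ the output determines the input modulo $2^k$ and nothing else. Multilevel polarization was found independently by Sahebi and Pradhan \cite{sp}, and it occurs over general groups \cite{sp,nt}. These theorems list the possible limits. They do not say which virtual channel reaches which level, or in what proportions the levels occur. To our knowledge the proportions have been computed only for channels of erasure type \cite{pb,sif}, a family that the transform preserves. Nasser \cite{nas} excludes some levels by symmetry and states the determination of the levels of a given channel as an open problem.

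In this paper we address these questions for large $r$. We exhibit a second family of channels that the transform almost preserves, namely Gaussian channels on lattices. On this family a polarization step essentially halves or doubles the noise variance. From time to time one direction of the lattice becomes noiseless or useless, and it is then removed for good. This gives an explicit rule for the level of every virtual channel. Its mean error, accumulated over infinitely many steps, depends only on the dimension of the lattice (Theorem~\ref{thm:lattice}).

Our main result is that these channels account for all slow polarization. If the first step changes the capacity of $W$ by $D$ bits, then the whole polarization process of $W$ follows a lattice rule up to an error polynomial in $D$ (Theorem~\ref{thm:inverse}). Large steps cannot last long, so every channel eventually follows such a rule (Theorem~\ref{thm:all}). One consequence is that the speed of polarization is quantized. On the time scale $r^2$, almost every step changes the capacity by nearly a multiple of half a bit, whatever the channel. As examples, we find the limiting level distribution of two parallel Gaussian links, and we show that $2^r$-PSK has only two levels in the limit $r\to\infty$.

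The closest earlier works concern infinite groups and single steps. Ar\i kan's transform was studied over the integers in \cite{hat}, over the reals in connection with a conditional central limit theorem in \cite{myyz}, and on the circle and other compact groups in \cite{sgkw}. Tao \cite{tao} proved an inverse theorem for entropy and showed that, for variables of large entropy in torsion-free groups, adding an independent copy gains at least about half a bit. Guruswami and Velingker \cite{gv} bounded the size of one step from below for prime $q$.

Several of our tools are known. Lattice channels and their capacity formula come from \cite{ftc}. The observation that the loss caused by degrading a channel is preserved on average by the transform is used in code construction \cite{phtt}. The additive combinatorics that we need is due to Green, Manners and Tao \cite{gmt} and to Sanders \cite{san}.

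Section~\ref{sec:main} states and proves the three general theorems, and Section~\ref{sec:gauss} treats the examples. One Gaussian estimate is deferred to the Appendix.

\section{Polarization for large alphabets}\label{sec:main}

Let $G$ be a finite abelian group of order $q\ge2$ and put $r=\log q$. Logarithms are to base 2, and $C$ denotes absolute constants. A channel has input alphabet $G$ and a discrete or continuous output. Its capacity $I(W)$ is the mutual information under uniform input. Let $U_1,U_2$ be independent and uniform on $G$, and send $X_1=U_1+U_2$ and $X_2=U_2$ through independent copies of $W$, with outputs $Y_1,Y_2$. Then
$$
W^-:U_1\to(Y_1,Y_2),\qquad W^+:U_2\to(Y_1,Y_2,U_1).
$$
The chain rule gives $I(W^\pm)=I(W)\pm D(W)$, where
\begin{equation}\label{eq:D}
D(W)=H(X_1-X_2|Y_1,Y_2)-H(X_1|Y_1)\ge0 .
\end{equation}

\subsection{Notation}

Let $B_1,B_2,\dots$ be independent uniform signs, identified with $\pm1$, and let $\cF_n$ be generated by the first $n$ of them. Put $W_0=W$, $W_{n+1}=W_n^{B_{n+1}}$, $I_n=I(W_n)$ and $D_n=D(W_n)$. Then $I_{n+1}=I_n+D_nB_{n+1}$ is a martingale in $[0,r]$. We call its limit $I_\infty$ the \emph{level}.

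Write $V\preceq W$ if $V$ is obtained by processing the output of $W$, and call two channels comparable if this holds in either direction. Define
$$
\Delta(W,V)=\inf\sum_{i=1}^m|I(V_i)-I(V_{i-1})|,
$$
where the infimum is over all chains $W=V_0,V_1,\dots,V_m=V$ in which consecutive channels are comparable.

\begin{lemma}\label{lem:dist}
The function $\Delta$ is a pseudometric, $|I(W)-I(V)|\le\Delta(W,V)$, and
$$
\Delta(W^+,V^+)+\Delta(W^-,V^-)\le2\Delta(W,V).
$$
\end{lemma}
\begin{proof}
The first two claims are immediate. If $V\preceq W$, then $V^\pm\preceq W^\pm$, and the two nonnegative differences $I(W^\pm)-I(V^\pm)$ sum to $2(I(W)-I(V))$. Apply this to each link of a chain.
\end{proof}

For $G=\ZZ_{2^r}$ and finite output, $I_\infty$ is an integer almost surely \cite{pb}. This remains true for continuous output. Indeed, a finite quantization $W'\preceq W$ with $I(W)-I(W')<\varepsilon$ has $\E|I_\infty-I'_\infty|<\varepsilon$ by Lemma~\ref{lem:dist}.

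\subsection{Lattice channels}

A \emph{lattice channel of dimension $d\ge0$} is specified by a subgroup $K\le G$, a full-rank lattice $\Lambda$ in a $d$-dimensional Euclidean space $\cE$, a homomorphism $\varphi:\Lambda\to G/K$, and a number $\sigma>0$. Its output alphabet is the compact group
$$
\cY=\big((G/K)\times\cE\big)\big/\{(\varphi(\lambda),-\lambda):\lambda\in\Lambda\}.
$$
Write $[g,z]$ for the class of $(g,z)$, so that $[g+\varphi(\lambda),z]=[g,z+\lambda]$. The channel sends $x$ to $[x+K,Z]$, where $Z$ is centered Gaussian on $\cE$ with covariance $\sigma^2\mathrm{Id}$.

Put $\Gamma=\ker\varphi$, which is also a full-rank lattice. If $K=0$ and $\varphi$ is onto, then $G\cong\Lambda/\Gamma$ and the channel is $\lambda\mapsto\lambda+Z\bmod\Gamma$. If $d=0$, it is the extremal channel $x\mapsto x+K$.

Let $\Lambda^*$ be the dual lattice, and let $\ell(\cdot)$ be the length of a shortest nonzero vector of a lattice. Two operations lower the dimension by one and keep $\sigma$.

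\emph{Folding.} Take a shortest nonzero $\gamma\in\Gamma$ and let $\Pi$ be the orthogonal projection onto $\gamma^\perp$. Put
$$
\cE'=\gamma^\perp,\quad\Lambda'=\Pi\Lambda,\quad K'/K=\varphi(\Lambda\cap\RR\gamma),\quad\varphi'(\Pi\lambda)=\varphi(\lambda)+K'.
$$

\emph{Slicing.} Take a shortest nonzero $\xi\in\Lambda^*$. Put
$$
\cE'=\xi^\perp,\quad\Lambda'=\Lambda\cap\xi^\perp,\quad K'=K,\quad\varphi'=\varphi|_{\Lambda'}.
$$

Folding discards a direction that the noise has made useless. Slicing declares a direction noiseless. Ties between shortest vectors are broken by any fixed rule.

Now let $V$ be a lattice channel of dimension $d$, and fix $\kappa=8\sqrt d$. Call a lattice channel \emph{reduced} if it has dimension zero or satisfies
\begin{equation}\label{eq:reduced}
\kappa/\ell(\Lambda^*)<\sigma<\ell(\Gamma)/\kappa .
\end{equation}
To reduce a channel, repeat the following until it is reduced: fold if the right inequality fails, and otherwise slice.

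The \emph{lattice process} of $V$ is the sequence $\hat W_0,\hat W_1,\dots$ defined as follows. The channel $\hat W_0$ is the reduction of $V$. To obtain $\hat W_{n+1}$ from $\hat W_n$, multiply $\sigma^2$ by $2^{-B_{n+1}}$ and reduce. Let $d_n$ be the dimension of $\hat W_n$.

Between two drops of the dimension, $\log\sigma^2$ is a simple random walk that runs until it leaves the bounded interval given by \eqref{eq:reduced}. Hence $d_n$ reaches zero almost surely, with some final subgroup $\hat K$. The predicted level is
$$
\hat I=\log|G/\hat K|.
$$
Each interval has two exits, so $\hat I$ takes at most $2^d$ values. Its law is obtained by multiplying gambler's ruin probabilities along a binary tree of depth at most $d$.

\subsection{Main results}

We say that a lattice process \emph{tracks $W$ with error $A$} if, when both processes use the same signs,
\begin{gather}
\E|I_\infty-\hat I|\le A,\label{eq:track1}\\
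\sup_n\ \E\Big|I_n-I_0-\frac12\sum_{m=0}^{n-1}d_mB_{m+1}\Big|\le3A.\label{eq:track2}
\end{gather}
Note that \eqref{eq:track1} compares the two levels for each sequence of signs, which is stronger than comparing their distributions. Put $A_d=d(16+\log d)$ and $A_0=0$.

\begin{theorem}\label{thm:lattice}
The lattice process of a $d$-dimensional lattice channel $V$ tracks $V$ with error $A_d$. More generally, it tracks any channel $W$ with error $A_d+\Delta(W,V)$.
\end{theorem}

\begin{theorem}\label{thm:inverse}
Let $W$ be any channel and let $D=D(W)$. There is a lattice channel of dimension at most $C(1+D)^6$ whose lattice process tracks $W$ with error $C(1+D)^7$.
\end{theorem}

Neither bound involves $G$. For example, if $D(W)$ stays bounded as $r\to\infty$, then every limit law of $I_\infty/r$ has finite support. The next theorem makes no assumption on $D$.

\begin{theorem}\label{thm:all}
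Let $W$ be any channel, let $L\ge1$, and let $\tau=\min\{n:D_n\le L\}$. Then $\E\tau\le r^2/(4L^2)$. There are adapted nonnegative integers $CL^6\ge d_\tau\ge d_{\tau+1}\ge\cdots$, eventually zero, such that for every $x>0$
\begin{gather}
P\Big(\sup_{n\ge\tau}\Big|I_n-I_\tau-\frac12\sum_{m=\tau}^{n-1}d_mB_{m+1}\Big|>x\Big)\le\frac{CL^7}{x},\label{eq:path}\\
P\Big(\sum_{n\ge\tau}\Big(D_n-\frac{d_n}2\Big)^2>x^2\Big)\le\frac{CL^7}{x}.\label{eq:square}
\end{gather}
\end{theorem}

Taking $L=1/\varepsilon$ gives the statement in the abstract. Taking $L=r^{1/8}$ gives the following quantization of the step size.

\begin{corollary}\label{cor:half}
For every channel and every $t\ge1$,
$$
P\Big(\sum_{n\ge0}\operatorname{dist}\big(D_n,\tfrac12\ZZ\big)^2>t\,r^{7/4}\Big)\le\frac C{\sqrt t}.
$$
\end{corollary}

Thus, for fixed $\varepsilon$, typically only $O(r^{7/4})$ steps differ from a multiple of half a bit by more than $\varepsilon$. For a channel that polarizes quickly, this multiple is soon zero. For the channels of Section~\ref{sec:links} it is nonzero during a number of steps of order $r^2$.

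\subsection{Proof of Theorem \ref{thm:lattice}}

We write $h$ for differential entropy with respect to the Haar measure that is locally Lebesgue. The map $[g,z]\mapsto z\bmod\Lambda$ has fibers of size $|G/K|$, and the output of a lattice channel $V$ with uniform input is uniform on each fiber. The map $z\mapsto[0,z]$ has kernel $\Gamma$. Therefore
\begin{equation}\label{eq:cap}
I(V)=\log|G/K|+h(Z\bmod\Lambda)-h(Z\bmod\Gamma).
\end{equation}
This formula does not use that $Z$ is Gaussian. For Gaussian $Z$ it becomes
\begin{equation}\label{eq:cap2}
I(V)=\log(|G/K|\det\Lambda)-\frac d2\log(2\pi e\sigma^2)+a(\sigma)-b(\sigma),
\end{equation}
with the nonnegative corrections
$$
a(\sigma)=H(Z\,|\,Z\bmod\Gamma),\qquad b(\sigma)=\log\det\Lambda-h(Z\bmod\Lambda).
$$

The sum of a unimodal density over a progression of spacing $t$ is at most $1/t$ plus the maximum of the density. Hence a real Gaussian $Z_0$ of variance $\sigma^2$ satisfies
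\begin{equation}\label{eq:wrap}
h(Z_0\bmod t)\ge-\log(1/t+1/\sigma).
\end{equation}

We first bound the cost of a reduction, then the cost of a polarization step.

\begin{lemma}\label{lem:reduce}
If $V'$ is obtained from $V$ by folding along $\gamma$, then $\Delta(V,V')\le\log(1+|\gamma|/\sigma)$. If it is obtained by slicing along $\xi$, then $\Delta(V,V')\le\log(2+9\sigma|\xi|)$.
\end{lemma}
\begin{proof}
Let $X,Y$ be the input and output of $V$.

For folding, consider the homomorphism $[g,z]\mapsto[g+K',\Pi z]$ from $\cY$ onto $\cY'$. It maps $Y$ to the output $Y'$ of $V'$, so $V'\preceq V$. Its kernel is $\{[0,t\gamma]:t\in\RR\}$, a circle of length $|\gamma|$. Given $X$ and $\Pi Z$, the point $Y'$ is determined, and the position of $Y$ on the circle above $Y'$ is a shift of $Z_0\bmod|\gamma|$. Hence
$$
I(V)-I(V')=I(X;Y|Y')\le\log|\gamma|-h(Z_0\bmod|\gamma|),
$$
and \eqref{eq:wrap} gives the claim.

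For slicing, give the receiver $T=\langle Z,\xi\rangle$ in addition to $Y$. The receiver can then subtract the component of $Z$ along $\xi$. The other component is independent of $T$, and the natural map $\cY'\to\cY$ is injective. So the enlarged channel is equivalent to $V'$, and $V\preceq V'$. Since $\xi\in\Lambda^*$, the output $Y$ determines $T\bmod1$. If $N$ is the integer nearest to $T$, then $|N|\le2|T|$, and
$$
I(V')-I(V)=I(X;T|Y)\le H(N)\le\tfrac12\log\big(2\pi e(4\sigma^2|\xi|^2+\tfrac1{12})\big)\le\log(2+9\sigma|\xi|).
$$
The second inequality is the Gaussian entropy bound, applied to $N$ plus an independent variable uniform on $[-\frac12,\frac12]$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $V$ have dimension $d\ge1$, and suppose that $\alpha=\ell(\Gamma)/\sigma$ and $\beta=\sigma\ell(\Lambda^*)$ are both at least $8\sqrt d$. Let $V_\pm$ be $V$ with $\sigma^2$ multiplied by $2^{\mp1}$, and put $\eta=12(e^{-\alpha^2/32}+e^{-\beta^2/32})$. Then
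$$
\Delta(V^\pm,V_\pm)\le\eta,\qquad|I(V_\pm)-I(V)\mp d/2|\le\eta .
$$
For $d=0$ the same holds with $\eta=0$.
\end{lemma}
\begin{proof}
For $d=0$, both $V^+$ and $V^-$ are equivalent to $V$. Let $d\ge1$. We show in the Appendix that
\begin{equation}\label{eq:ab}
a(\sigma')\le6e^{-\alpha^2/32},\quad b(\sigma')\le3e^{-\beta^2/32}\qquad(\sigma/\sqrt2\le\sigma'\le\sqrt2\sigma).
\end{equation}
Together with \eqref{eq:cap2}, this proves the second inequality of the lemma.

Let $Z_1,Z_2$ be the noises of the two copies of $V$. Give the receiver of $V^+$ the vector $T=Z_1-Z_2$. It can then form
$$
Y_2+[0,T/2]=[U_2+K,(Z_1+Z_2)/2],
$$
which is the output of $V_+$. The pair $(T,U_1)$ is independent of $(U_2,Z_1+Z_2)$, and together with this output it determines $Y_1,Y_2$. So the enlarged channel is equivalent to $V_+$, and $V^+\preceq V_+$. The original output determines $Y_1-Y_2-[U_1+K,0]=[0,T]$, and hence $T\bmod\Gamma$. Thus
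$$
0\le I(V_+)-I(V^+)\le H(T\,|\,T\bmod\Gamma)=a(\sqrt2\sigma).
$$

Next, $Y_1-Y_2$ is the output of $V_-$ on input $U_1$, so $V_-\preceq V^-$. Using $I(V^-)=2I(V)-I(V^+)$, the last display and \eqref{eq:cap2}, we obtain
\begin{align*}
I(V^-)-I(V_-)&\le a(\sqrt2\sigma)+2I(V)-I(V_+)-I(V_-)\\
&\le2a(\sigma)+b(\sigma/\sqrt2)+b(\sqrt2\sigma).
\end{align*}
Both differences are at most $\eta$ by \eqref{eq:ab}.
\end{proof}

We now sum these costs along the lattice process. Let $\eta_n$ be the value of $\eta$ for $\hat W_n$. Lemma~\ref{lem:step} applies because $\hat W_n$ is reduced and $d_n\le d$. By Lemma~\ref{lem:reduce}, each fold or slice made by the process changes the channel by at most $\theta=\log(2+9\kappa)$ in $\Delta$. Put
$$
e_0=\theta(d-d_0),\qquad e_{n+1}=\eta_n+\theta(d_n-d_{n+1}).
$$
Then $\Delta(V,\hat W_0)\le e_0$, and
\begin{equation}\label{eq:defect}
\Delta(\hat W_n^{B_{n+1}},\hat W_{n+1})\le e_{n+1},\qquad
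\big|I(\hat W_{n+1})-I(\hat W_n)-\tfrac12d_nB_{n+1}\big|\le e_{n+1}.
\end{equation}

Consider a maximal interval of time on which $d_n$ is constant and positive. On it, $\log\alpha^2$ is a simple random walk, stopped at the latest when $\alpha\le\kappa$. The $j$th possible value of $\alpha^2$ above $\kappa^2$ exceeds $2^{j-1}\kappa^2\ge2^{j+5}$. A simple random walk on the positive integers, killed at zero, visits $j$ at most $2j$ times in expectation from any starting point. The same reasoning applies to $\beta$. Conditionally on the past, the expected sum of $\eta_n$ over the interval is therefore at most
$$
24\sum_{j\ge1}2j\,e^{-2^j}<9.
$$
There are at most $d$ such intervals, so
\begin{equation}\label{eq:total}
\E\sum_{n\ge0}e_n\le9d+d\log(2+72\sqrt d)\le A_d .
\end{equation}

Put $\Delta_n=\Delta(W_n,\hat W_n)$ and $A=A_d+\Delta(W,V)$. Lemma~\ref{lem:dist} and \eqref{eq:defect} give $\E\Delta_{n+1}\le\E\Delta_n+\E e_{n+1}$. Hence
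$$
\E|I_n-I(\hat W_n)|\le\E\Delta_n\le A\qquad\text{for all }n.
$$
Letting $n\to\infty$ proves \eqref{eq:track1}. The expression in \eqref{eq:track2} equals
$$
\big(I_n-I(\hat W_n)\big)-\big(I_0-I(\hat W_0)\big)+\Big(I(\hat W_n)-I(\hat W_0)-\frac12\sum_{m<n}d_mB_{m+1}\Big).
$$
Each of the three terms has mean absolute value at most $A$, the last by \eqref{eq:defect} and \eqref{eq:total}. This proves Theorem~\ref{thm:lattice}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:inverse}}

For $G$-valued variables $N,N'$, taken independent, the entropic Ruzsa distance is
$$
\rho(N,N')=H(N-N')-\tfrac12H(N)-\tfrac12H(N').
$$
It is symmetric and satisfies the triangle inequality \cite{tao}. Let $U_S$ denote a uniform variable on a set $S$. A \emph{proper coset progression} of dimension $d$ is a set
$$
Q=K+\{n_1g_1+\dots+n_dg_d:\ n_i\in\ZZ,\ |n_i|\le L_i\}
$$
of size $|K|\prod_i(2L_i+1)$, where $K\le G$, $g_i\in G$, and the $L_i$ are positive integers. We use the following results, in which $t\ge1$.

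\begin{itemize}
\item[(a)] If $\rho(N,N)\le t$, there is a nonempty $S\subseteq G$ with $\rho(N,U_S)\le Ct$ and $|S-S|\le2^{Ct}|S|$ \cite[Prop.~1.2]{gmt}.
\item[(b)] If $|S-S|\le2^t|S|$, then $S+S-S-S$ contains a translate of a proper coset progression of dimension at most $Ct^6$ and size at least $2^{-Ct^6\log(2t)}|S|$ \cite[Thm.~1.1]{san}.
\item[(c)] If $|S-S|\le2^t|S|$, then $|S+S+S-S-S|\le2^{5t}|S|$. This is the Pl\"unnecke--Ruzsa inequality \cite{tv}.
\end{itemize}

\begin{lemma}\label{lem:prog}
Let $Q$ be a proper coset progression of dimension $d$, and let $W_Q$ be the channel $x\mapsto x+U_Q$. There is a lattice channel $V$ of dimension $d$ with $\Delta(W_Q,V)\le8d$.
\end{lemma}
\begin{proof}
Take the same $K$, and put $\sigma=1$, $\Lambda=\prod_iL_i^{-1}\ZZ\subset\RR^d$ and $\varphi((n_i/L_i)_i)=\sum_in_ig_i+K$. Let $M$ be uniform on $\Lambda\cap[-1,1]^d$. Then $W_Q$ is equivalent to $x\mapsto x+K+\varphi(M)$, and properness gives $I(W_Q)=\log|G/K|-H(M)$. The channel
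$$
V':x\mapsto[x+K+\varphi(M),Z]=[x+K,M+Z]
$$
satisfies $V'\preceq W_Q$ and $V'\preceq V$.

By \eqref{eq:wrap}, $h(Z\bmod\Lambda)\ge-\sum_i\log(L_i+1)\ge-H(M)$. Each coordinate of $M+Z$ has variance at most 2, so $h((M+Z)\bmod\Gamma)\le\frac d2\log(4\pi e)\le2.6d$. By \eqref{eq:cap},
$$
I(V')\ge I(W_Q)-2.6d.
$$

In the other direction, $h(Z\bmod\Lambda)\le\log\det\Lambda\le d\log3-H(M)$. Properness implies $\Gamma\cap[-2,2]^d=\{0\}$, so a coset of $\Gamma$ has at most one point in each unit cube of the integer grid. The density of $Z\bmod\Gamma$ is therefore at most $(1+2/\sqrt{2\pi})^d\le2^d$. By \eqref{eq:cap},
$$
I(V)\le I(W_Q)+d\log3+d\le I(W_Q)+2.6d.
$$
The chain $W_Q,V',V$ has length at most $2.6d+5.2d\le8d$.
\end{proof}

Let $(X,Y)$ be an input--output pair of $W$ with $X$ uniform. Define the dithered channel $\tilde W:x\mapsto(x-X,Y)$. It has capacity $r-H(X|Y)=I(W)$. Its two transforms are equivalent to
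$$
u\mapsto\big(u-(X_1-X_2),Y_1,Y_2\big)\quad\text{and}\quad u\mapsto\big(u-X_2,Y_1,Y_2,X_1-X_2\big),
$$
which are the dithered versions of $W^-$ and $W^+$. By induction, $W$ and $\tilde W$ have the same process $I_n$. It is thus enough to track $\tilde W$.

Let $X_y$ have the law of $X$ given $Y=y$. By \eqref{eq:D}, $D$ is the mean of $\rho(X_y,X_{y'})$ over two independent outputs $y,y'$. So some $N=X_{y'}$ satisfies $\E_y\rho(X_y,N)\le D$. The triangle inequality then gives $\rho(N,N)\le2D$.

By (a), there are a set $S$ and a number $1\le t\le C(1+D)$ with $\rho(N,U_S)\le t$ and $|S-S|\le2^t|S|$. Let $Q$ be the progression given by (b). Its dimension is $d\le C(1+D)^6$. A translate of $S-Q$ lies in $S+S+S-S-S$, so (c) gives
$$
\rho(U_S,U_Q)\le\log|S-Q|-\tfrac12\log(|S||Q|)\le5t+Ct^6\log(2t).
$$
By the triangle inequality, $\E_y\rho(X_y,U_Q)\le C(1+D)^7$.

The channel $x\mapsto(x-X+U_Q,Y)$ is degraded with respect to both $\tilde W$ and $W_Q$. Hence
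$$
\Delta(\tilde W,W_Q)\le2H(X-U_Q|Y)-H(X|Y)-H(U_Q)=2\,\E_y\rho(X_y,U_Q).
$$
Lemma~\ref{lem:prog} now gives a $d$-dimensional lattice channel $V$ with $\Delta(\tilde W,V)\le C(1+D)^7$. Also $A_d\le C(1+D)^7$, and Theorem~\ref{thm:lattice} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:all} and Corollary \ref{cor:half}}

The increments of $I_n$ are orthogonal, so
$$
L^2\,\E\tau\le\E\sum_{n\ge0}D_n^2=\operatorname{Var}I_\infty\le r^2/4 .
$$
Condition on $\cF_\tau$. The signs after time $\tau$ are independent and uniform, and $D(W_\tau)\le L$. Apply Theorem~\ref{thm:inverse} to $W_\tau$, and let $d_\tau,d_{\tau+1},\dots$ be the dimensions of the resulting lattice process. The sequence
$$
M_n=I_n-I_\tau-\frac12\sum_{m=\tau}^{n-1}d_mB_{m+1},\qquad n\ge\tau,
$$
is a martingale with increments $(D_n-d_n/2)B_{n+1}$. By \eqref{eq:track2}, $\sup_n\E|M_n|\le CL^7$. Doob's maximal inequality gives \eqref{eq:path}. Burkholder's inequality \cite{bur} states that any martingale started at zero satisfies
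$$
P\Big(\sum_n(M_{n+1}-M_n)^2>x^2\Big)\le\frac3x\sup_n\E|M_n|,
$$
and this gives \eqref{eq:square}.

For the corollary take $L=r^{1/8}$. The terms with $n<\tau$ contribute at most $\tau/16$, and $\E\tau\le r^{7/4}/4$. Apply Markov's inequality to these terms, and apply \eqref{eq:square} with $x^2=tr^{7/4}/2$ to the others. \hfill$\square$

\section{Gaussian channels}\label{sec:gauss}

In this section $G=\ZZ_q$ with $q=2^r$.

\subsection{Two parallel links}\label{sec:links}

Let $r=r_1+r_2$ and write $x=x_1+2^{r_1}x_2$ with $0\le x_i<2^{r_i}$. The channel $W$ outputs $x_i+2^{v_i}Z_i$ for $i=1,2$, where $Z_1,Z_2$ are independent standard Gaussians and $0<v_i<r_i$. Link $i$ loses about $v_i$ bits and carries about $c_i=r_i-v_i$ bits. Put $v=\min(v_1,v_2)$ and $c=\min(c_1,c_2)$.

\begin{proposition}
Let $r\to\infty$ so that each $v_i/r$ and each $c_i/r$ tends to a positive limit. Then $I_\infty/r$ converges in law. The limit is supported on $\{0,\lim r_1/r,1\}$ and has mean $\lim(c_1+c_2)/r$. The mass of its middle point is the limit of
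\begin{equation}\label{eq:mid}
\frac c{c+v}\cdot\frac{v_2-v}{r_2}+\frac v{c+v}\cdot\frac{c_1-c}{r_1}.
\end{equation}
\end{proposition}
\begin{proof}
Let $V$ be the lattice channel with $K=0$, $\sigma=1$, $\Lambda=2^{-v_1}\ZZ\times2^{-v_2}\ZZ$ and $\varphi(2^{-v_1}n_1,2^{-v_2}n_2)=n_1+2^{r_1}n_2$. Rescaling the output of $W$ and reducing it modulo $\Gamma$ gives $V$. The Gaussian capacity bound gives $I(W)\le c_1+c_2+1$, while \eqref{eq:cap} and \eqref{eq:wrap} give $I(V)\ge c_1+c_2-7$. So $\Delta(W,V)\le8$, and Theorem~\ref{thm:lattice} gives $\E|I_\infty-\hat I|\le42$. It remains to find the law of $\hat I$.

A shortest vector of $\Lambda^*$ lies on a coordinate axis and has length $2^v$. Up to sign, a shortest vector of $\Gamma$ is $\gamma_1=(2^{c_1},-2^{-v_2})$ or $\gamma_2=(0,2^{c_2})$. Put $S_n=\frac12(B_1+\dots+B_n)$, so that the noise at time $n$ has standard deviation $2^{-S_n}$. The first reduction is a slice at $S_n=v+O(1)$ or a fold at $S_n=-c+O(1)$. These have probabilities $c/(c+v)$ and $v/(c+v)$, up to $O(1/r)$.

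Suppose the first reduction slices along the second axis or folds along $\gamma_1$, which is primitive in $\Lambda$. It leaves a one-dimensional channel with $K=0$ and $\varphi$ onto. Then $\hat I\in\{0,r\}$.

If it slices along the first axis, the walk continues in the interval $(-c_2,v_2)$, up to $O(1)$. The upper exit gives $\hat I=r$. The lower exit gives $\hat I=r_1$ and has probability $(v_2-v)/r_2+O(1/r)$.

If it folds along $\gamma_2$, then $K=2^{r_1}G$ and the walk continues in $(-c_1,v_1)$, up to $O(1)$. The lower exit gives $\hat I=0$. The upper exit gives $\hat I=r_1$ and has probability $(c_1-c)/r_1+O(1/r)$.

A first slice along the second axis requires $v_2=v$, and a first fold along $\gamma_1$ requires $c_1=c$. In those cases the corresponding term of \eqref{eq:mid} vanishes. So $P(\hat I=r_1)$ equals \eqref{eq:mid} up to $O(1/r)$ in all cases. The mean is given by $\E I_\infty=I(W)$.
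\end{proof}

For example, let $v_1=c_1=r/6$ and $v_2=c_2=r/3$, so that each link carries half of its bits. The limit law puts masses $5/12$, $1/8$ and $11/24$ on $0$, $1/3$ and $1$. The channel that erases the whole symbol with probability $1/2$ also carries half of the bits of each link, but it has no middle level.

\subsection{Phase-shift keying}

The general theorems locate the level only up to a bounded number of bits. For phase-shift keying we can locate it exactly, with probability tending to one. Let $\omega=e^{2\pi i/q}$, and let $W$ send $x$ to $\sqrt\nu\,\omega^x+Z$, where $Z$ is circular complex Gaussian with $\E|Z|^2=1$.

\begin{theorem}\label{thm:psk}
For every $\nu>0$ this channel satisfies $P(0<I_\infty<r)\le(\log r+14)/r$.
\end{theorem}

The proof follows two parameters of the channel, one controlling each extreme level. Both obey the recursion in the next lemma.

\begin{lemma}\label{lem:walk}
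Let $z_n\ge0$ be adapted. Suppose that $z_{n+1}\le z_n/2$ for one fixed value of $B_{n+1}$, and $z_{n+1}\le2z_n+z_n^2$ for the other. If $0<\delta<1$, $\bar z>\delta$ and $z_0\le\bar z$, then
$$
P(z_n\le\delta\text{ for some }n)\ge\frac{\log(1/\bar z)-6}{\log(1/\delta)} .
$$
\end{lemma}
\begin{proof}
We may assume $\bar z<1$. Both maps are increasing, so we may also assume that $z_0=\bar z$ and that equality holds at every step. Let $g(z)=\log(1/z)+2z$. The expected increment of $g(z_n)$ is at least $z_n/2-\frac12\log(1+z_n/2)\ge0$. Stop when $z_n$ leaves $(\delta,1)$, which happens almost surely. At the lower exit $g\le\log(1/\delta)+6$, and at the upper exit $g\le6$. Optional stopping gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:psk}]
We may assume $r\ge15$, since otherwise the bound is trivial. For a channel with input $X$ and output $Y$ put
$$
\mu=\E(\omega^X|Y),\qquad s=\E|\mu|^2,\qquad u=1/s-1 .
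$$
By the Cauchy--Schwarz inequality, every function $T$ of the output satisfies $s\ge|\E T\omega^{-X}|^2/\E|T|^2$. Independence gives $s(W^-)=s^2$, that is, $u(W^-)=2u+u^2$. For $W^+$ take $T=\mu_1\omega^{-U_1}+\mu_2$. Then $T\omega^{-U_2}$ is a sum of two independent variables, each with mean $s$ and second absolute moment $s$. So $s(W^+)\ge2s/(1+s)$, that is, $u(W^+)\le u/2$.

All the virtual channels have positive transition densities. For $\epsilon=\pm1$ put
$$
R_\epsilon=\frac{W(Y|X+\epsilon)}{W(Y|X)},\qquad J=\max_\epsilon\operatorname{Var}R_\epsilon .
$$
Each $R_\epsilon$ has mean one. For $W^+$ the ratio is the product $R_{1,\epsilon}R_{2,\epsilon}$ of the ratios of the two copies, so $J(W^+)=2J+J^2$. For $W^-$ the ratio is the conditional expectation, given $(U_1,Y_1,Y_2)$, of both $R_{1,\epsilon}$ and $R_{2,-\epsilon}$, and hence of their average. So $J(W^-)\le J/2$. This last step is the usual proof of Stam's inequality \cite{bla}. Lemma~\ref{lem:walk} therefore applies to $u(W_n)$ and to $J(W_n)$.

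Take $\delta=(qr)^{-2}$. Suppose $u\le\delta$. Then $\E|\omega^X-\mu|^2=1-s\le\delta$. Choosing the power of $\omega$ nearest to $\mu$ fails with probability $p\le\delta/\sin^2(\pi/q)\le1/(4r^2)$. By Fano's inequality, $r-I\le2\sqrt p+rp\le2/r$.

Suppose instead that $J\le\delta$, and let $f$ be the posterior distribution of $X$. Then $\E\sum_x|f(x+1)-f(x)|=\E|R_1-1|\le\sqrt\delta$, so $\E\max f\le1/q+\sqrt\delta$. Hence $I\le\E\log(q\max f)\le\log(1+1/r)\le2/r$.

Since $I_n$ is a martingale with an integer limit, the first case leads to $I_\infty=r$ and the second to $I_\infty=0$, each with conditional probability at least $1-2/r$.

For the initial channel, the choice $T=Y$ gives $u\le1/\nu$. Also $J=\exp(2\nu|1-\omega|^2)-1$, which is at most $2^8\nu/q^2$ when $\nu\le q^2/2^7$. For $1\le\nu\le q^2/2^7$, Lemma~\ref{lem:walk} now gives
$$
P(I_\infty=r)\ge\frac{\log\nu-6}{2r+2\log r}-\frac2r,\qquad
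P(I_\infty=0)\ge\frac{2r-\log\nu-14}{2r+2\log r}-\frac2r .
$$
The sum is at least $1-(\log r+14)/r$. For $\nu<1$, the second bound holds with $\nu$ replaced by $1$, and it suffices alone. For $\nu>q^2/2^7$, the first bound holds with $\nu$ replaced by $q^2/2^7$, and it suffices alone.
\end{proof}

\section{Conclusion}

On a large alphabet, polarization has two phases. The first consists of large steps and is short on the time scale $r^2$. In the second, every channel behaves like a Gaussian channel on a lattice that loses its dimensions one by one. The level is then determined, up to a bounded mean error, by a simple random walk.

Two questions are left open. We give no formula for the outcome of the first phase, so Theorem~\ref{thm:inverse} determines the law of $I_\infty/r$ from the start only when $D(W)=o(r^{1/7})$. The exponent 7 comes from the Bogolyubov--Ruzsa lemma and is unlikely to be optimal. Also, Theorem~\ref{thm:psk} is informative only for large $r$. We have not been able to decide whether the intermediate levels of phase-shift keying have probability exactly zero for a fixed alphabet, even for $q=4$.

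\section*{Appendix}

\emph{Proof of \eqref{eq:ab}.} Estimates of this type are standard in the geometry of numbers \cite{ban}, and a crude one is enough here. Let $\Omega$ be a $d$-dimensional lattice with $\ell=\ell(\Omega)$. By comparing volumes, at most $(2k+3)^d\le5^{kd}$ of its vectors have length in $[k\ell,(k+1)\ell)$ for $k\ge1$. If $t\ge4d$, then $5^d\le e^{t/2}$, so
\begin{equation}\label{eq:theta}
\sum_{w\in\Omega\setminus0}e^{-t|w|^2/\ell^2}\le\sum_{k\ge1}(5^de^{-t})^k\le2e^{-t/2}.
\end{equation}

Let $f$ be the density of the Gaussian vector $Z$ with covariance $\sigma'^2\mathrm{Id}$. A sum of nonnegative numbers is at most the square of the sum of their square roots. Together with Jensen's inequality this gives
$$
a(\sigma')=\E\log\sum_{\gamma\in\Gamma}\frac{f(Z+\gamma)}{f(Z)}
\le2\log\sum_{\gamma\in\Gamma}\E\sqrt{\frac{f(Z+\gamma)}{f(Z)}}
=2\log\sum_{\gamma\in\Gamma}e^{-|\gamma|^2/(8\sigma'^2)} .
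$$
Since $\sigma'^2\le2\sigma^2$, we may apply \eqref{eq:theta} with $t=\alpha^2/16$. This yields $a(\sigma')\le2\log(1+2e^{-\alpha^2/32})\le6e^{-\alpha^2/32}$.

The quantity $b(\sigma')$ is the divergence of $Z\bmod\Lambda$ from the uniform distribution. Jensen's inequality and Parseval's identity give
$$
b(\sigma')\le\log\sum_{\xi\in\Lambda^*}e^{-4\pi^2\sigma'^2|\xi|^2}.
$$
Since $4\pi^2\sigma'^2\ge\sigma^2/16$, we may apply \eqref{eq:theta} with $t=\beta^2/16$. This yields $b(\sigma')\le3e^{-\beta^2/32}$. \hfill$\square$

\end{document}
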